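\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Integer sparse recovery with optimal compression and noise tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fukshansky, Needell and Sudakov showed that there are $m\times d$ integer matrices $A$ with entries in $[-k,k]$ and $d=\Omega(\sqrt k\,m)$ such that $\|Ax\|\ge1$ for every nonzero $m$-sparse integer vector $x$. We raise this lower bound from $1$ to $ck\sqrt m$, where $c>0$ is absolute, while taking $d$ asymptotically as large as injectivity permits. More generally, for fixed $k\ge1$ and $t\ge0$ we obtain matrices with $d=((2k+1)^{t+1}-o(1))m$ and $\|Ax\|\ge ck\sqrt m$ for all nonzero $(m-t)$-sparse integer vectors. Both the coefficient $(2k+1)^{t+1}$ and the order $k\sqrt m$ are best possible. The columns are sampled from a random lattice, and the analysis combines anticoncentration with the geometry of numbers. When $2m-1$ is prime, we also give an explicit $m\times2m$ matrix with entries $0,\pm1$ and no vanishing maximal minor.
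\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing one observes $b=Ax+e\in\R^m$, where $A$ is a known $m\times d$ matrix with $m<d$ and $e$ is noise, and tries to recover a signal $x$ with few nonzero coordinates \cite{FR}. If $x$ is known to have integer coordinates, exact recovery is possible even when $e\ne0$. A sensing matrix with entries of a given size then has two measures of quality: the number $d$ of its columns, and the amount of noise it tolerates.

Fukshansky, Needell and Sudakov \cite{FNS} studied this question for integer matrices with entries in $[-k,k]$. Their main theorem gives, for large $m$, matrices with $\|Ax\|\ge1$ for all nonzero integer vectors $x$ having at most $m$ nonzero coordinates. They obtain $d=1.2938\,m$ for $k=1$ and $d=\Omega(\sqrt k\,m)$ in general, and show that $d\le(2k^2+2)(m-1)+1$ is necessary. They ask for the optimal dependence of $d$ on $m$, and for explicit constructions.

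The upper bound was improved by Konyagin \cite{Kon}, and then by Konyagin and Sudakov \cite{KS} to $O(k\sqrt{\log k}\,m)$ for large $k$ and $m\ge\log k$. The latter paper also gives explicit matrices when $k$ is large compared with $m$. The lower bounds of \cite{FNS} come from a union bound over maximal minors (see also \cite{KL}), so they benefit from progress on singular random matrices. An $m\times m$ matrix with independent entries uniform on $\{-k,\dots,k\}$ is singular with probability $(2k+1+o(1))^{-m}$. This was proved by Jain, Sah and Sawhney \cite{JSS}, following Tikhomirov \cite{Tik}, and Hu, Song and Wu \cite{HSW} recently found the exact asymptotics. The union bound therefore gives $d\approx1.64\,m$ for $k=1$ and $d\approx(2k+1)m/e$ for large $k$, and can give no more. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} treat the different regime of sparsity $(1-\delta)m$.

These results certify that $Ax\neq0$, which for integer vectors means $\|Ax\|\ge1$. The trivial upper limit is $k\sqrt m$. To reach $\sqrt m$, the authors of \cite{FNS} either rescale the matrix or pass to algebraic entries, and in both cases their bound on the entries grows with $m$. We show that the order $k\sqrt m$ is attained by integer matrices with entries in $[-k,k]$, and that asymptotically this costs nothing in the number of columns.

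\section{Problem formulation and main results}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the largest absolute value of an entry of a vector or matrix, and $\Z^d_s$ for the set of vectors in $\Z^d$ with at most $s$ nonzero coordinates. If $\|Ax\|\ge C$ for all nonzero $x\in\Z^d_s$, then by the triangle inequality every $x\in\Z^d_{\lfloor s/2\rfloor}$ is determined by $Ax+e$ as long as $\|e\|<C/2$. This leads to the following form of \cite[Problem 2]{FNS}.

\begin{prob}
Let $A$ be an $m\times d$ integer matrix with $|A|\le k$, and let $s\le m$. How large can $d$ and $\min\{\|Ax\|:0\ne x\in\Z^d_s\}$ be simultaneously?
\end{prob}

Our main result answers this when $k$ and $m-s$ are fixed.

\begin{thm}\label{main}
There is an absolute constant $c>0$ with the following property. Fix integers $k\ge1$, $t\ge0$ and a real number $0<\eps<1$. For all sufficiently large $m$ there is an $m\times d$ integer matrix $A$ with
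\begin{equation}\label{width}
|A|\le k\quad\text{and}\quad d=\left\lfloor\left((2k+1)^{t+1}-\eps\right)m\right\rfloor
\end{equation}
such that
\begin{equation}\label{robust}
\|Ax\|\ge ck\sqrt m\qquad\text{for every nonzero }x\in\Z^d_{m-t}.
\end{equation}
If $k$ exceeds an absolute constant, one can take $c=1/7$.

Conversely, if an $m\times d$ integer matrix $A$ with $|A|\le k$ satisfies $Ax\ne0$ for all nonzero $x\in\Z^d_{m-t}$, then
\begin{equation}\label{upper}
d\le(2k+1)^{t+1}m+O_{k,t}(1)\qquad\text{as }m\to\infty.
\end{equation}
\end{thm}

A standard basis vector $x$ has $\|Ax\|\le k\sqrt m$, so \eqref{robust} is optimal up to the value of $c$. The setting of \cite{FNS} is $t=0$. There, for example, entries $0,\pm1$ allow $d=(3-o(1))m$ together with $\|Ax\|\ge c\sqrt m$. Each measurement beyond the sparsity multiplies the optimal number of columns by $2k+1+o(1)$.

\begin{rem}
By \eqref{robust}, recovery stays exact when the root mean square error per measurement is below $ck/2$, a fixed fraction of the entry bound. As in the existence theorem of \cite{FNS}, $m$ is large in terms of the other parameters. The proof is probabilistic and does not supply an efficient decoder.
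\end{rem}

Our second result answers the question of \cite{FNS} on explicit constructions for $k=1$ and infinitely many $m$, with $2$ in place of $1.2938$.

\begin{thm}\label{explicit}
Let $p=2m-1$ be prime. Let $A$ be the $m\times2m$ matrix formed by the Legendre symbols $\left(\frac{j-i}{p}\right)$, $0\le i<m$, $0\le j<p$, followed by a column of ones. Then $|A|=1$ and $\|Ax\|\ge1$ for every nonzero $x\in\Z^{2m}_m$.
\end{thm}

To prove Theorem~\ref{main} we draw the columns of $A$ from a random sublattice of $\Z^m$ of exponentially large prime index $P$, which has no nonzero vector shorter than $ck\sqrt m$. It then suffices that every $m-t$ columns be independent. However, confinement to the lattice can make a dependence $P$ times more likely, and more so if the rank drops further modulo $P$. For this reason even the exact singularity probability of \cite{HSW} is too large for our purpose. In Section~\ref{conc} we show that kernel vectors of random matrices are unstructured, over $\Z$ and over finite groups. In Section~\ref{sing} we show that singularity with unstructured kernels on both sides has at most roughly the \emph{square} of the usual probability. This saving pays for the lattice in Section~\ref{matrix}. Theorem~\ref{explicit} is proved in Section~\ref{paley}.

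\section{Concentration of kernel vectors}\label{conc}

Put $q=2k+1$ and fix a prime $\ell\ge q$. A random vector or matrix is \emph{uniform} if its entries are independent and uniformly distributed on $\{-k,\dots,k\}$. Throughout, $m$ is large and $\delta m\le n\le m$. The numbers $\delta,\eta\in(0,1)$ are arbitrary but fixed, and implied constants may depend on all fixed parameters. A probability is \emph{negligible} if it is $O(e^{-Mm})$ for every fixed $M$. This property survives multiplication by $e^{O(m)}$. Logarithms are natural, and ranks are over $\Q$ unless a modulus is named. By Hadamard's inequality, the minors of a matrix with $n$ columns and entries in $[-k,k]$ are at most $n^n$ in absolute value.

Let $G$ be an abelian group. We call $x\in G^n$ \emph{primitive} if its coordinates generate $G$. With $X$ a uniform vector, set
\[
\rho(x)=\max_{a\in G}\Pr(X\cdot x=a),\qquad \rho_0(x)=\Pr(X\cdot x=0).
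\]
Characters are homomorphisms into $\T=\R/\Z$, and $\|\theta\|_\T$ is the distance from $\theta$ to the nearest integer.

We recall two tools. The first is Odlyzko's observation \cite{Odl}. If the coordinates of a random vector $Y\in\F_p^n$ are independent and take each value with probability at most $\alpha$, then
\begin{equation}\label{odl}
\Pr(Y\in U)\le\alpha^{\,n-\dim U}
\end{equation}
for every subspace $U$, because some $\dim U$ coordinates determine the others on $U$. The second is the Bogolyubov--Ruzsa lemma, due in this generality to Green and Ruzsa \cite{GR}; see \cite[Theorem 1.1]{San}.

\begin{thm}\label{BR}
If $S$ is a finite nonempty subset of an abelian group and $|S+S|\le K|S|$, then $S+S-S-S$ contains a set of size $\Omega_K(|S|)$ of the form
\[
H+\{a_1g_1+\dots+a_jg_j:\ a_i\in\Z,\ |a_i|\le L_i\},
\]
where $H$ is a finite subgroup and $j=O_K(1)$.
\end{thm}

A uniform entry has characteristic function $\phi(\theta)=\sin(q\pi\theta)/(q\sin\pi\theta)$. We compare it with
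\[
\psi(\theta)=\left(1+\pi^{-2}q^2\sin^2\pi\theta\right)^{-2/5}.
\]
In the identity $q^2\sin^{-2}(q\pi\theta)=\sum_{j=0}^{q-1}\sin^{-2}(\pi\theta+\pi j/q)$, some term with $j\ne0$ is at least $q^2/\pi^2$. This gives the first of the estimates
\begin{equation}\label{psi}
|\phi|\le\psi^{5/4},\qquad -\log\psi(\theta)=\Theta(\|\theta\|_\T^2),
\end{equation}
and the second is immediate. Since $\psi$ is a power series in $\cos^2\pi\theta$ with nonnegative coefficients and $\psi(0)=1$, it is the characteristic function of an integer random variable $\xi$. Modulo a prime $p$, this variable takes each value with probability at most $\beta(p)=p^{-1}\sum_{j=0}^{p-1}\psi(j/p)<1$. As $p\to\infty$ we have $\beta(p)\to\int_0^1\psi$. The integral is less than $1$, and is at most an absolute constant times $q^{-4/5}$. Hence $\sup_p\beta(p)<1$, and we can fix $\beta$, depending only on $k$, with
\[
\int_0^1\psi<\beta<1,\qquad \beta=q^{-2/3}\ \text{ if }k\ge k_0,
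\]
where $k_0\ge30$ is an absolute constant.

The first lemma uses Tikhomirov's inversion of randomness \cite{Tik}, including his threshold scale and $L^2$ decrement; see also \cite{JSS}, and \cite{HSW} for the use of high moments. Working modulo powers of $\ell$ allows a short proof of the version we need.

\begin{lem}\label{adic}
Let $B$ be a uniform $n\times n$ matrix. Outside an event of negligible probability, every $x\in\Z^n$ with $Bx=0$ and at least $\delta n$ coordinates prime to $\ell$ satisfies $\rho(x)\le q^{-(1-\eta)n}$.
\end{lem}

\begin{proof}
Let $N$ be a power of $\ell$ with $\ell\le N\le2\ell q^{(1-\eta)n}$, and let $G=\Z/N\Z$. We claim that at most $n^{-\Omega(n)}N^n$ vectors $x\in G^n$ have at least $\delta n$ unit coordinates and $\rho(x)>2/N$.

For $h:G\to\R$ and $z\in G$ put $T_zh(a)=q^{-1}\sum_{|v|\le k}h(a-vz)$. For a set $J$ of indices put $T_J=\prod_{i\in J}T_{x_i}$. Suppose that $0\le h\le H$, that $h$ has mean at most $\tau$, and that the $x_i$, $i\in J$, are independent and equidistributed in $G$. Then for all $a\in G$ and $j\ge1$,
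\begin{equation}\label{moment}
\E\,(T_Jh(a))^j\le\left(\tau+Hq^{\,j-|J|}\right)^j.
\end{equation}
Indeed, the left side equals $\E\prod_{i\le j}h(a-X_i\cdot x_J)$, with independent uniform vectors $X_i$. Call $i$ new if $X_i$ lies outside the span of $X_1,\dots,X_{i-1}$ modulo $\ell$. Given these vectors, the values $X_i\cdot x_J$ for new $i$ are independent and equidistributed in $G$. So each new index contributes a factor at most $\tau$, and each other index at most $H$. By \eqref{odl}, an index fails to be new with probability at most $q^{j-|J|}$, given the earlier vectors. This proves \eqref{moment}.

Let $b=\lfloor\min(\delta,\eta/4)n\rfloor$ and $j=\lfloor b/2\rfloor$, and partition the indices into $J_1,J_2,J_3$ with $|J_2|=|J_3|=b$. Choose the $x_i$ independently, equidistributed among the units for $i\in J_2$ and in $G$ otherwise. Let $f_0=N\mathbf 1_{\{0\}}$ and $f_i=T_{J_i}f_{i-1}$. All these functions have mean $1$, and $\max f_3=N\rho(x)$.

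Since $Nq^{j-|J_1|}\le1$, inequality \eqref{moment} and Markov's inequality give $\max f_1\le n$, except with probability $N(2/n)^j$.

Next, if $\chi$ is a nontrivial character and $z$ is a random unit, then $\chi(z)$ is equidistributed among the reduced fractions with some denominator $\ell^a>1$. Thus $\Pr(\|\chi(z)\|_\T\le n^{-1/4})\le4n^{-1/4}$. Let $F$ have mean zero. With probability at least $1-8n^{-1/4}$, at least half of $\sum|\widehat F(\chi)|^2$ comes from characters with $\|\chi(z)\|_\T>n^{-1/4}$. As $T_z$ multiplies $\widehat F(\chi)$ by $\phi(\chi(z))$, it then multiplies the mean square of $F$ by at most $1-\Omega(n^{-1/2})$. It never increases the mean square. Apply this successively for $i\in J_2$, starting from $F=f_1-1$. Except with probability $2^b(8n^{-1/4})^{b/2}$, at least $b/2$ steps produce this decrease, and then $|f_2-1|$ has mean at most $ne^{-\Omega(\sqrt n)}\le1/n$.

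Finally apply \eqref{moment} to $J_3$ and $h=|f_2-1|$, with $H=n$ and $\tau=1/n$. Except with probability $N(2/n)^j$, we get $f_3\le1+T_{J_3}h\le2$ everywhere. The three failure probabilities are $n^{-\Omega(n)}$. Summing over the at most $2^n$ choices of $J_2$ proves the claim.

Now let $x\in\Z^n$ violate the lemma, and let $N$ be the least power of $\ell$ with $\rho(x\bmod N)>2/N$. By minimality,
\[
q^{-(1-\eta)n}<\rho(x)\le\rho(x\bmod N)\le\rho(x\bmod N/\ell)\le2\ell/N.
\]
So $N$ is one of the $O(n)$ moduli considered above. For each of them, a union bound over $x\bmod N$ gives probability at most $n^{-\Omega(n)}N^n(2\ell/N)^n$, which is negligible.
\end{proof}

The next lemma lifts a structured modular relation to an integer one. It begins with the dissociated-set argument of Tao and Vu \cite{TV09}.

\begin{lem}\label{lift}
Let $B$ be an integer matrix with $n$ columns and $|B|\le k$. Suppose that every nonzero integer vector in its kernel has sup-norm at least $H>1$. If $N\ge H$ and $x\in(\Z/N\Z)^n$ is primitive with $Bx=0$, then $\rho(x)\le H^{-1/(10\log n)}$.
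\end{lem}

\begin{proof}
Take a maximal set $J$ of indices such that the subset sums of $(x_i)_{i\in J}$ are distinct, and let $r=|J|\ge1$. Split $\{-k,\dots,k\}$ into $k+1$ intervals of at most two integers. The map $v\mapsto v\cdot x_J$ is injective on each product of $r$ such intervals, so $\rho(x)\le((k+1)/q)^r\le(2/3)^r$.

By maximality, $x=Ex_J$ for an $n\times r$ matrix $E$ with entries $0,\pm1$ whose rows indexed by $J$ form the identity. Thus $x_J$ is primitive and $BEx_J=0$. Multiplying by adjugates shows that $N$ divides every $r\times r$ minor of $BE$. All minors of $BE$ are at most $(kn^2)^r\le n^{3r}$ in absolute value. If $n^{4r}<H$, it follows that $BE$ has rank less than $r$, and Cramer's rule gives a nonzero integer vector $v$ with $BEv=0$ and $|v|\le n^{3r}$. Then $0<|Ev|<H$, a contradiction. Hence $r\ge\log H/(4\log n)$, and $\log(3/2)>2/5$ finishes the proof.
\end{proof}

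A \emph{short relation} of a matrix $B$ with $n$ columns is a nonzero $x\in\Z^n$ with $Bx=0$ and $|x|<\exp(n^{1/3})$. The following proof combines the row replacement of Kahn, Koml\'os and Szemer\'edi \cite{KKS} with the treatment of exceptional hyperplanes by Tao and Vu \cite{TV07}; see also \cite{BVW}.

\begin{lem}\label{modular}
Fix $r\ge1$. Let $B$ be a uniform matrix with $n$ columns and between $n$ and $m$ rows. Outside an event of negligible probability the following holds. Suppose that $B$ has no short relation and that either
\begin{itemize}
\item[(a)] $G=\Z/N\Z$ with $N\le\exp(2n^{2/5})$, or
\item[(b)] $G=\F_P^r$, where $P$ is prime, $\exp(n^{1/3})\le P\le q^m$, and $B$ has rank $n-r$ modulo $P$.
\end{itemize}
Then every primitive $x\in G^n$ with $Bx=0$ satisfies
\[
\rho_0(x)\le\rho_*:=\max\left\{\exp(2n^{1/3})/|G|,\ \beta^n\right\}.
\]
In particular, in case {\rm(b)} a uniform vector lies in the row space of $B$ modulo $P$ with probability at most $\rho_*$.
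\end{lem}

\begin{proof}
In case (b), a basis of the kernel gives a primitive $x\in G^n$, and for any such $x$ the row space is $V=\{v\in\F_P^n:v\cdot x=0\}$. This explains the last assertion.

There are $e^{O(m)}$ groups, so we may fix $G$. Let $Y,Y_1,Y_2,\dots$ be independent vectors whose coordinates are independent copies of $\xi$, and put $\sigma(x)=\Pr(Y\cdot x=0)$. Fix a large constant $D$. We split the vectors $x$ with $\rho_0(x)>\rho_*$ into two classes.

\smallskip\noindent\emph{Vectors with $\sigma(x)\ge D\rho_0(x)$.}
In case (a) let $j=n-\lceil\sqrt n\rceil$. Then $\sum_{p\mid N}\beta(p)^{n-j}\le1/(2N)\le\sigma(x)/2$. In case (b) let $j=\lfloor\gamma n\rfloor$, where $\gamma=\gamma(k)>0$ is so small that $\beta(P)^{n-j}\le\beta^n/2\le\sigma(x)/2$. Expose $Y_1,\dots,Y_j$ in turn and use \eqref{odl}. With probability at least $(\sigma(x)/2)^j$, they are all orthogonal to $x$ and are independent modulo every prime dividing $|G|$.

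In case (a), a tuple with this independence property is orthogonal to exactly $N^{n-j}\le e^n$ vectors of $G^n$. Hence $\sum_x(\sigma(x)/2)^j\le e^n$, where $x$ runs over our class. The probability that $B$ annihilates one of them is at most $\sum_x\rho_0(x)^j\le e^n(2/D)^j$.

In case (b), $\rho_0$ and $\sigma$ depend only on $V$. If the rows of $B$ span $V$ and $Y_1,\dots,Y_j\in V$ are independent, then some $j$ rows can be replaced by the $Y_i$ without changing the span. The discarded rows lie in $V$. Writing $B'$ for $B$ with its first $j$ rows replaced by the $Y_i$, we obtain
\[
\Pr(\text{rows of $B$ span }V)\,(\sigma/2)^j\le2^m\rho_0^{\,j}\,\Pr(\text{rows of $B'$ span }V).
\]
The events on the right are disjoint for different $V$. So this class contributes at most $2^m(2/D)^j$.

\smallskip\noindent\emph{Vectors with $\sigma(x)<D\rho_0(x)$.}
Implied constants may now depend on $D$. At the cost of a factor $O(m)$, assume $\alpha<\rho_0(x)\le2\alpha$ for a given $\alpha\ge\rho_*$. We need only count those $x$ which are annihilated by some matrix with entries in $[-k,k]$ and no short relation.

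Put $\Psi(\chi)=\prod_i\psi(\chi(x_i))$ and $S=\{\chi\in\widehat G:\Psi(\chi)\ge(2D)^{-4}\}$. By Fourier inversion and \eqref{psi},
\[
\sigma(x)=\E_\chi\Psi,\qquad \rho_0(x)\le\E_\chi\Psi^{5/4}\le\frac{|S|}{|G|}+\frac{\sigma(x)}{2D}.
\]
Thus $|S|\ge\alpha|G|/2$. The function $\chi\mapsto(\sum_i\|\chi(x_i)\|_\T^2)^{1/2}$ is even and subadditive. By \eqref{psi} it is $O(1)$ on $S$, hence also on $S+S$ and $S+S-S-S$. Therefore $\Psi=\Omega(1)$ on $S+S$, and $|S+S|=O(\sigma(x)|G|)=O(|S|)$.

Let $\mathcal M\subseteq S+S-S-S$ be the set given by Theorem~\ref{BR}. It has size $\Omega(\alpha|G|)$. Since subgroups of $\widehat G$ need at most $r$ generators, there are only $|G|^{O(1)}$ possibilities for $\mathcal M$. Define an even subadditive function on $G$, and two of its sublevel sets, by
\[
\|z\|_{\mathcal M}=\left(\E_{\chi\in\mathcal M}\|\chi(z)\|_\T^2\right)^{1/2},\qquad
Z_0=\{z:\|z\|_{\mathcal M}\le n^{-1/8}\},\qquad
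Z_1=\{z:\|z\|_{\mathcal M}\le1/10\}.
\]
We have $\sum_i\|x_i\|_{\mathcal M}^2=O(1)$. So all but $O(1)$ coordinates of $x$ lie in $Z_1$, and all but $O(n^{1/4})$ lie in $Z_0$. For $z\in Z_1$ the average of $\cos2\pi\chi(z)$ over $\mathcal M$ exceeds $1/2$. Parseval's identity then gives $|Z_1|\le4|G|/|\mathcal M|=O(1/\alpha)$.

Let $h=\lfloor n^{1/8}/10\rfloor$, so that the $h$-fold sumset $hZ_0$ lies in $Z_1$. Suppose that $hZ_0$ is the whole subgroup generated by $Z_0$. Its index is $\Omega(\alpha|G|)=\Omega(\exp(2n^{1/3}))$, so in both cases $G/hZ_0$ has a cyclic quotient of order at least $\exp(n^{1/3})$. The image $x'$ of $x$ in that quotient is primitive and has $O(n^{1/4})$ nonzero coordinates. Then $\rho(x')\ge q^{-O(n^{1/4})}$, contrary to Lemma~\ref{lift} with $H=\exp(n^{1/3})$.

Consequently, for each $0\le i\le h$ some element $g_i$ has word length exactly $i$ with respect to the symmetric set $Z_0$. The sets $g_{3i}+Z_0$ with $3i+1\le h$ are disjoint subsets of $Z_1$. Hence $|Z_0|\le3|Z_1|/h=O(n^{-1/8}/\alpha)$.

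Choosing $\mathcal M$, the positions of the exceptional coordinates, and then all coordinates, we see that there are at most $e^{O(m)}n^{-n/9}\alpha^{-n}$ vectors $x$ to count. Each is annihilated by $B$ with probability at most $(2\alpha)^n$. So this class has negligible probability for each fixed $D$. As $D$ is arbitrary, the lemma follows.
\end{proof}

\section{Singular matrices and planar lattices}\label{sing}

Our aim is to show that a kernel vector is almost determined by $n-2$ rows, or by $n-2$ columns. We first rule out large common divisors among its coordinates.

\begin{lem}\label{gcd}
Let $B$ be a uniform $n\times n$ matrix. Outside an event of negligible probability the following holds. If $B$ has rank $n-1$, with primitive kernel vector $x\in\Z^n$, and $x_i\ne0$, then $\gcd(x_i,x_j)\le e^{\eta n}$ for some $j\ne i$.
\end{lem}

\begin{proof}
Suppose that the conclusion fails at $i$. Then $e^{\eta n}<|x_i|\le n^n$, and $B$ has no short relation. Put $z=\lceil n/\log^2n\rceil$. Let $N_0$ be the least common multiple of those prime powers dividing $x_i$ which divide at least $z$ coordinates of $x$. Then
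\[
\eta n^2\le\sum_{j}\log\gcd(x_i,x_j)=\sum_{p^a\mid x_i,\ a\ge1}\#\{j:p^a\mid x_j\}\log p\le n\log N_0+zn\log n,
\]
so $\log N_0\ge\eta n/2$. Hence $N_0$ has a divisor $N\ge\exp(n^{2/5})$ which is either prime or at most $\exp(2n^{2/5})$.

Let $\bar x=x\bmod N$, and let $\omega$ be the number of distinct prime factors of $N$. We may assume that
\begin{equation}\label{cand}
(e\log^2n)^{\omega}\rho_0(\bar x)\le N^{-1/(20\log n)}.
\end{equation}
For prime $N$ this follows from Lemma~\ref{lift} with $H=N\le|x|$. Otherwise, Lemma~\ref{modular}(a) lets us assume $\rho_0(\bar x)\le N^{-1/2}$, while $\omega=O(\log N/\log\log N)=O(\log N/\log n)$.

Put $w=\lceil n^{3/5}\rceil$ and expose the first $n-z$ rows. By \eqref{odl}, a given square submatrix has corank at least $w$ modulo a given prime with probability at most $2^n(2/3)^{w^2}$. So we may assume that this occurs for no square submatrix of the exposed rows and no prime up to $n^n$.

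Now fix $N$. For each prime power $p^a$ exactly dividing $N$, choose $z$ coordinates at which $\bar x$ vanishes modulo $p^a$. The other coordinates form a kernel vector modulo $p^a$ of an exposed $(n-z)\times(n-z)$ matrix. By the Smith normal form there are at most $p^{aw}$ of these. So the exposed rows leave at most
\[
\binom nz^{\omega}N^w\le(e\log^2n)^{z\omega}N^w
\]
candidates for $\bar x$. The probability that a candidate satisfying \eqref{cand} is orthogonal to the last $z$ rows is at most $N^{w-z/(20\log n)}\le N^{-n^{9/10}}$. The sum over $N\ge\exp(n^{2/5})$ is negligible.
\end{proof}

\begin{prop}\label{square}
Let $B$ be a uniform $n\times n$ matrix and $\alpha=q^{-(1-\eta)n}$. The probability that $B$ has rank $n-1$, and that its primitive right and left kernel vectors $x,y\in\Z^n$ satisfy $\rho(x),\rho(y)\le\alpha$, is at most $n^4e^{\eta n}\alpha^2$.
\end{prop}

\begin{proof}
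By symmetry we may assume $|x|\le|y|$, losing a factor $2$. Choose $i$ with $|y_i|=|y|$. By Lemma~\ref{gcd} for $B^\top$, we may assume that $\gcd(y_i,y_j)\le e^{\eta n}$ for some $j\ne i$. Fix $i$ and $j$, losing a factor $n^2$.

Expose all rows except the $i$th and $j$th, which we call $X_i$ and $X_j$. The exposed rows must be independent, since $y_i\ne0$. So the integer vectors orthogonal to them form a lattice $\Gamma$ of rank $2$. Extend $x$ to a basis $x,x'$ of $\Gamma$. From $y^\top Bx'=0$ we get
\[
y_i(X_i\cdot x')+y_j(X_j\cdot x')=0.
\]
Here $X_j\cdot x'\ne0$, since otherwise $Bx'=0$. Thus $X_j\cdot x'$ is a nonzero multiple of $y_i/\gcd(y_i,y_j)$. Also $X_j$ is orthogonal to $x$, and the distance from $x'$ to $\R x$ is $\det\Gamma/\|x\|$. Therefore
\[
e^{-\eta n}|x|\le|X_j\cdot x'|\le k\sqrt n\,\frac{\det\Gamma}{\|x\|},
\qquad\text{and so}\qquad \|x\|^2\le kne^{\eta n}\det\Gamma.
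\]
Two nonparallel vectors of $\Gamma$ span a parallelogram of area at least $\det\Gamma$. If both satisfy the last inequality, their lines meet at an angle of at least $(kne^{\eta n})^{-1}$. So the exposed rows leave at most $\pi kne^{\eta n}$ candidates for $\pm x$. A candidate with $\rho(x)\le\alpha$ is orthogonal to both $X_i$ and $X_j$ with probability at most $\alpha^2$. The total is $O(n^3e^{\eta n}\alpha^2)$.
\end{proof}

From now on $s=m-t$. Call a subspace of $\F_\ell^m$ \emph{thin} if it is defined by $t+1$ independent linear equations, each with at most $\delta m$ nonzero coefficients. An $m\times n$ integer matrix with $\delta m<n\le s$ is \emph{admissible} if
\begin{itemize}
\item it has rank $n-1$, and its primitive kernel vector has more than $\delta m$ coordinates prime to $\ell$;
\item in case $n=s$, no thin subspace contains all its columns modulo $\ell$.
\end{itemize}

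\begin{cor}\label{tall}
A uniform $m\times n$ matrix $B$ is admissible with probability at most $q^{-(t+2)m+o(m)}$, uniformly in $\delta m<n\le s$.
\end{cor}

\begin{proof}
Let $\alpha=q^{-(1-\eta)n}$. We may assume the conclusion of Lemma~\ref{adic} for all $n\times n$ submatrices of $B$ and their transposes. Then the primitive kernel vector $x$ has $\rho(x)\le\alpha$. Some $n-1$ rows determine $\pm x$, and the others are orthogonal to it. This has probability at most $(m\alpha)^{m-n+1}$, which is negligible for $n\le m-\sqrt m$, and at most $q^{-(1-\eta)(t+2)m+o(m)}$ for $m-\sqrt m<n<s$.

Let $n=s$. The integer left kernel of $B$ is a direct summand of $\Z^m$ of rank $t+1$. So a basis matrix for it has a maximal minor $\Delta$ prime to $\ell$, say on the coordinate set $K$. Multiplying by the adjugate gives left kernel vectors $y^{(i)}$, $i\in K$, equal to $\Delta$ at $i$ and to $0$ on $K\setminus\{i\}$. They are independent modulo $\ell$. By admissibility, some $y^{(i)}$ has more than $\delta m$ coordinates prime to $\ell$.

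Delete the $t$ rows indexed by $K\setminus\{i\}$. The left kernel of the remaining square matrix is spanned by the restriction of $y^{(i)}$. This matrix therefore has rank $n-1$, its right kernel is spanned by $x$, and both primitive kernel vectors have $\rho\le\alpha$. The deleted rows are orthogonal to $x$. By Proposition~\ref{square} the probability is at most $m^tn^4e^{\eta n}\alpha^{t+2}$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\section{An integer matrix from a random lattice}\label{matrix}

We first choose the size of the index. For $\lambda>1$ and $r\ge1$ write $\mu_r=\max\{\lambda^{-r},\beta\}$.

\begin{lem}\label{param}
There is $\lambda\in(1,q)$, depending only on $k$ and equal to $q/3$ for $k\ge k_0$, such that each integer $r\ge1$ satisfies
\begin{equation}\label{alt}
\lambda^{\max(1,r-1)}<q/e,\qquad\text{or}\qquad r\ge3\ \text{ and }\ (\lambda\mu_1)^{r-1}\mu_r^{\,r-2}<1/e.
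\end{equation}
Moreover, there is an integer $R=R(k,t)\ge3$ with
\begin{equation}\label{R}
(\lambda\mu_1\mu_R)^{R-1}<1/(eq^{t+1}).
\end{equation}
\end{lem}

\begin{proof}
If $k\ge k_0$ and $\lambda=q/3$, then $\mu_r=q^{-2/3}$ for all $r$. The first alternative holds for $r\le2$. The second alternative and \eqref{R} follow from $(\lambda\mu_1)^2\mu_3=1/9$ and $\lambda\mu_1\mu_r=q^{-1/3}/3<1$.

If $k<k_0$, let $\mu=\max\{1/1.1,\beta\}$. Choose $r_1\ge2$ so large that $\mu^{r_1-1}<1/e$ and $\lambda:=1.1^{1/r_1}\le1/\beta$. The first alternative holds for $r\le r_1$, because $1.1<3/e$. For $r>r_1$ we have $\lambda\mu_1=1$ and $\mu_r\le\mu$, which gives the second alternative and \eqref{R}.
\end{proof}

Put $Q=\lambda^m$. Let $\mathcal P$ be the set of primes in $[Q,2Q]$, so that $|\mathcal P|=Qe^{-o(m)}$. A nonzero integer of absolute value at most $m^m$ has at most $m$ divisors in $\mathcal P$. Let $\nu_P(B)$ be the dimension of the right kernel of $B$ modulo $P$. For a uniform $m\times n$ matrix $B$ with $\delta m<n\le s$, define
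\[
\Sigma_r=\sum_{P\in\mathcal P}\Pr(B\text{ is admissible},\ \nu_P(B)=r),\qquad
\Sigma_r'=\sum_{P\in\mathcal P}\Pr(B\text{ has rank }n,\ \nu_P(B)=r).
\]

\begin{lem}\label{corank}
For fixed $r\ge3$, uniformly in $n$,
\[
\Sigma_r\le\left(\mu_1^{\,r-1}\mu_r^{\,r-2}q^{-t-1}\right)^me^{o(m)},\qquad
\Sigma'_r\le(\mu_1\mu_r)^{(r-1)m}e^{o(m)}.
\]
\end{lem}

\begin{proof}
In either event, $B$ has a square submatrix of order $n-r$ which is invertible modulo $P$. Since the rational rank of $B$ exceeds $n-r$, we can enlarge it to a nonsingular submatrix $B_0$ of order $n_0=n-r+1$. Modulo $P$, the matrix $B_0$ has corank $1$. Let $y$ span its left kernel modulo $P$, and let $V$ be the row space of $B$ modulo $P$.

Negligible events remain negligible after summing over $P$ and over submatrices. If $B$ is admissible, Lemma~\ref{adic} thus lets us assume that its primitive kernel vector $x$ has $\rho(x)\le q^{-(1-\eta)n}$. As $\rho(x)\ge(2kn|x|+1)^{-1}$, there is then no short relation of $B$. A matrix of rank $n$ has none either, nor does $B_0^\top$. By Lemma~\ref{modular}(b), applied to $B_0^\top$ (with $\delta/2$ for $\delta$) and to $B$, we may assume
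\begin{equation}\label{two}
\rho_0(y)\le\alpha_1:=\max\{e^{2n^{1/3}}/Q,\ \beta^{n_0}\},\qquad
\Pr(X\in V)\le\alpha_r:=\max\{e^{2n^{1/3}}/Q^r,\ \beta^n\},
\end{equation}
where $X$ is a uniform vector.

Fix the position of $B_0$, in at most $m^{m-n+2r}$ ways, and expose $B_0$. Since $P$ divides $\det B_0\ne0$, at most $m$ primes remain, and each determines $y$ up to scaling. Next expose the remaining entries in the rows of $B_0$. These $n_0$ rows are still dependent modulo $P$, so each of the $r-1$ new partial columns is orthogonal to $y$. For $y$ satisfying \eqref{two}, this has probability at most $\alpha_1^{r-1}$.

Now $V$ is determined, and each of the other $m-n+r-1$ rows lies in it with probability at most $\alpha_r=e^{-\Omega(m)}$. If $n\le m-\sqrt m$, the total is negligible. Otherwise there are $e^{o(m)}$ positions, $\alpha_1=\mu_1^me^{o(m)}$ and $\alpha_r=\mu_r^me^{o(m)}$. This gives the bound on $\Sigma_r'$.

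For $\Sigma_r$, also fix the positions of $r-2$ rows which complete the rows of $B_0$ to a basis of the rational row space of $B$. They lie in $V$ with probability at most $\alpha_r^{r-2}$. Once they are exposed, $\pm x$ is determined. The remaining $m-n+1\ge t+1$ rows are orthogonal to $x$ with probability at most $q^{-(1-\eta)(t+1)n}$. As $\eta$ is arbitrary, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $P\in\mathcal P$ and then $u\in\F_P^m$ uniformly at random, and set
\[
\Lambda=\{a\in\Z^m:u\cdot a\equiv0\pmod P\},\qquad \mathcal C=\{-k,\dots,k\}^m.
\]
This is the ensemble of the classical Minkowski--Hlawka averaging argument; see \cite{Loe}. Let $d$ be as in \eqref{width}. Given $\Lambda$, choose the $d$ columns of $A$ independently and uniformly from $\Lambda\cap\mathcal C$. We take $\delta$ sufficiently small in terms of $k,t,\eps$. The number of thin subspaces is at most $e^{\kappa m}$, where $\kappa\to0$ as $\delta\to0$.

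\smallskip\noindent\emph{The lattice.}
Call $\Lambda$ good if
\begin{itemize}
\item[(L1)] every nonzero vector of $\Lambda$ has norm at least $ck\sqrt m$;
\item[(L2)] $\Lambda\cap\mathcal C$ has at least $(1-m^{-2})q^m/P$ points;
\item[(L3)] at most $(q^{-t-1}+m^{-2})q^m/P$ of them reduce into any one thin subspace.
\end{itemize}
We show that $\Lambda$ is good with probability $1-o(1)$.

Each nonzero integer vector of norm below $ck\sqrt m$ lies in $\Lambda$ with probability at most $1/Q$. So for (L1) it suffices that there be $o(Q)$ such vectors. By comparing volumes, there are at most $(\sqrt{2\pi e}\,(ck+1/2))^m$. For $c\le1/7$ and $k\ge k_0$ this is $o((q/3)^m)$. There are also at most $2^L\binom{m+L}{L}$, where $L=\lfloor c^2k^2m\rfloor$, since the absolute values of the coordinates sum to at most $L$. For a small absolute constant $c$, this is $o(Q)$ for each of the finitely many $k<k_0$.

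Next fix $P$. Two points of $\mathcal C$ which are independent over $\Q$ are independent modulo $P$, and a line contains at most $q$ points of $\mathcal C$. Hence for $S\subseteq\mathcal C$ the size of $S\cap\Lambda$ has mean $|S|/P+O(1)$ and variance $O(q^m/P)$. By Chebyshev's inequality, it differs from $|S|/P$ by more than $m^{-2}q^m/P$ with probability $O(m^4(\lambda/q)^m)$. By \eqref{odl}, at most $q^{m-t-1}$ points of $\mathcal C$ reduce into a thin subspace. Taking $e^\kappa<q/\lambda$ gives (L2) and (L3).

Let $A_I$ be the submatrix formed by a set $I$ of $n\le m$ columns, and let $B$ be any $m\times n$ integer matrix with $|B|\le k$. Given $P$, the columns of $B$ all lie in $\Lambda$ with probability $P^{\nu_P(B)-n}$. Together with (L2), this yields
\begin{equation}\label{transfer}
\Pr(\Lambda\text{ is good},\ A_I=B\mid P)\le2P^{\nu_P(B)}q^{-mn}.
\end{equation}

\smallskip\noindent\emph{Sparse relations.}
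With probability $1-o(1)$ the following hold:
\begin{itemize}
\item[(A1)] every set of at most $\delta m$ columns of $A$ is independent both modulo $\ell$ and modulo $P$;
\item[(A2)] no thin subspace contains $s$ columns of $A$ modulo $\ell$.
\end{itemize}
Indeed, a minimal set violating (A1) has $\nu_P\le1$. By \eqref{odl}, $n$ uniform columns are dependent modulo $\ell$ or modulo $P$ with probability at most $2nq^{n-m}$. By \eqref{transfer}, the probability that $\Lambda$ is good and (A1) fails is at most
\[
8Q\sum_{n\le\delta m}\binom dn nq^{n-m},
\]
which is $o(1)$ for small $\delta$, because $\lambda<q$. For good $\Lambda$, the number of columns in a given thin subspace is binomial with mean at most $(1-\eps q^{-t-1}+o(1))m$. By Hoeffding's inequality it reaches $s$ with probability $e^{-\Omega(m)}$, at a rate independent of $\delta$. This gives (A2) when $\kappa$ is small.

\smallskip\noindent\emph{All other relations.}
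Suppose that (A1) and (A2) hold, and that some $s$ columns of $A$ are dependent over $\Q$. A minimal dependent subset of them is then admissible. If its $\nu_P$ exceeds $R$, delete columns one at a time until $\nu_P=R$. The remaining columns are independent over $\Q$, and by (A1) there are more than $\delta m$ of them. Thus for some $I$ with $\delta m<|I|\le s$, either $A_I$ is admissible with $1\le\nu_P(A_I)\le R$, or $A_I$ has full column rank and $\nu_P(A_I)=R$.

There are at most $(ed/m)^m\le(eq^{t+1})^m$ sets $I$. Averaging \eqref{transfer} over $P$, we see that the probability that $\Lambda$ is good and such a set exists is at most
\begin{equation}\label{final}
(eq^{t+1})^me^{o(m)}\max_{\delta m<n\le s}\left(\sum_{r=1}^RQ^{r-1}\Sigma_r+Q^{R-1}\Sigma'_R\right).
\end{equation}
Corollary~\ref{tall} gives $\Sigma_1\le Qq^{-(t+2)m+o(m)}$. If $B$ is admissible and $\nu_P(B)\ge2$, then $P$ divides all minors of order $n-1$, one of which is nonzero. So at most $m$ primes are possible for each $B$, and $\Sigma_r\le q^{-(t+2)m+o(m)}$ for $r\ge2$. The contribution of $\Sigma_r$ to \eqref{final} is therefore at most
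\[
\left(e\lambda^{\max(1,r-1)}/q\right)^me^{o(m)}.
\]
For $r\ge3$, Lemma~\ref{corank} also bounds it by
\[
\left(e(\lambda\mu_1)^{r-1}\mu_r^{\,r-2}\right)^me^{o(m)}.
\]
By \eqref{alt}, one of these bounds tends to zero. The contribution of $\Sigma'_R$ tends to zero by Lemma~\ref{corank} and \eqref{R}.

Hence, with probability $1-o(1)$, the lattice is good and every $s$ columns of $A$ are independent. For nonzero $x\in\Z^d_s$, the vector $Ax$ is then a nonzero element of $\Lambda$, and (L1) gives \eqref{robust}.

\smallskip\noindent\emph{The upper bound.}
We use Plotkin's double counting \cite{Plo}, with $(t+2)$-sets of rows in place of pairs. The hypothesis says that every $s$ columns of $A$ are independent. The vectors which are constant on a given set of $t+2$ coordinates form a subspace of dimension $s-1$, which therefore contains at most $s-1$ columns. Each column takes at most $q$ values, so by convexity it is constant on at least $q\binom{m/q}{t+2}$ such sets. Thus
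\[
dq\binom{m/q}{t+2}\le(s-1)\binom m{t+2},
\]
which gives \eqref{upper}.
\end{proof}

\section{An explicit construction}\label{paley}

The matrix of Theorem~\ref{explicit} consists of half of the rows of Paley's conference matrix \cite{Pal}. Its leading minor is Chapman's ``evil determinant'', evaluated by Vsemirnov; see \cite{Vse}. To handle all maximal minors at once, we observe that modulo $p$ its rows generate an extended Reed--Solomon code.

\begin{proof}[Proof of Theorem~\ref{explicit}]
Put $h=m-1=(p-1)/2$. For nonzero $y=(y_0,\dots,y_h)\in\F_p^m$ let
\[
f(T)=\sum_{i=0}^hy_i(T-i)^h\in\F_p[T].
\]
The coefficient of $T^{h-a}$ is $(-1)^a\binom ha\sum_iy_ii^a$. The binomial coefficients are nonzero modulo $p$, and the Vandermonde matrix $(i^a)_{0\le i,a\le h}$ is invertible modulo $p$. Hence $f\ne0$. By Euler's criterion,
\[
y^\top A\equiv(f(0),f(1),\dots,f(p-1),f_h)\pmod p,
\]
where $f_h$ is the coefficient of $T^h$. If $f_h\ne0$, then $f$ has at most $h$ roots, and if $f_h=0$, it has at most $h-1$. So $y^\top A$ has at most $m-1$ zero coordinates modulo $p$. Every $m\times m$ submatrix of $A$ is therefore invertible modulo $p$, and hence over $\Q$. It follows that $Ax$ is a nonzero integer vector for each nonzero $x\in\Z^{2m}_m$.
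\end{proof}

\begin{example}
For $p=7$ we obtain
\[
A=\begin{pmatrix}
0&1&1&-1&1&-1&-1&1\\
-1&0&1&1&-1&1&-1&1\\
-1&-1&0&1&1&-1&1&1\\
1&-1&-1&0&1&1&-1&1
\end{pmatrix},
\]
in which every four columns are linearly independent.
\end{example}

\end{document}
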